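# Exact Limits and Sharp Tradeoffs in Autocatalytic Pathways

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines the best local $\mathcal L_2$-gain that state feedback can achieve in an autocatalytic pathway. Siami et al. bounded this gain from below by a quantity $\Gamma$ computed from one unstable mode. First, we obtain the optimal gain of their glycolysis model from a scalar equation. The formula extends to nonidentical reaction rates when the plant has no zeros on the imaginary axis. For identical rates, we find exactly when $\Gamma$ is attained and give a two-term expansion for long pathways, whose leading coefficient is strictly larger than that of $\Gamma$. Then, we prove that unbranched pathways satisfy $\Gamma\le\gamma^*<\kappa\Gamma$, where $\gamma^*$ is the optimal gain and the best possible constant $\kappa$ is explicit and depends only on the yield. Finally, we show that no such constant exists for branched pathways.

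## I. Introduction

An autocatalytic pathway must spend some of its product before it can make more. Glycolysis is the standard example, since it invests ATP in its first reactions and recovers it in its last ones. A controller that raises production therefore lowers the product level at first, and this restricts how well any regulatory mechanism can absorb changes in demand.

Several works quantify this restriction. Reference [1] relates glycolytic oscillations to an unstable zero of a two-state model, [2] bounds the output energy, [3] examines pathway size, reversibility and loss of intermediates, and [4] includes buffering. The general tools are classical. Optimal $\mathcal H_\infty$ performance is an interpolation problem at the unstable zeros [5], and its state-feedback and nonlinear versions are treated in [6]–[8]. Reference [9] reduces such problems to determinantal equations whose size depends only on the weighting function.

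The closest work is that of Siami, Motee, Buzi, Bamieh, Khammash and Doyle [10], which builds on [11]. They consider $n$ intermediate reactions with a common rate $K$, an investment of $\alpha$ molecules of ATP, and a feedback strength $g$ on the last reaction. Their Theorem 3 states that

$$
\gamma^*\ge\Gamma=\frac{1}{(K+g\alpha\rho^{n-1})(\rho-1)},\qquad \rho=\Big(1+\frac1\alpha\Big)^{1/n},\tag{1}
$$

and their Theorem 5 is an analogue for cyclic networks with identical decay rates. Both proofs use only the dominant mode of the zero dynamics. A long pathway, however, has on the order of $\sqrt n$ unstable modes. We know of no earlier determination of $\gamma^*$ for these models, or of its distance from $\Gamma$.

Our goal is to settle both questions for the local problem. Theorem 1 replaces (1) by an exact formula, which also holds for nonidentical rates if there are no imaginary zeros. Theorem 2 shows that, for fixed $\alpha,K,g$,

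$$
\lim_{n\to\infty}\frac{\gamma^*}{\Gamma}=\frac{\ln(1+1/\alpha)}{2\arctan\frac{1}{2\alpha+1}}.
$$

This ratio exceeds one and is unbounded as $\alpha\to0$. Theorem 3 shows that it is the supremum of $\gamma^*/\Gamma$ over all unbranched pathways with the same yield, whatever their length and rates. The reduction in Lemma 1 is essentially known from [5]–[8], and the elimination in the proof of Theorem 1 follows the idea of [9]. We give full proofs of both.

## II. Autocatalytic Pathway Model

### A. Network Model

Let $x\in\mathbb R^n$ be the intermediates, $y$ the product, $v$ the controlled input flux, and $\delta$ a disturbance in demand. We consider

$$
\dot x=F(x,y)+bv,\qquad \dot y=G(x,y)-\alpha v-\delta,\tag{2}
$$

where $\alpha>0$, $b\in\mathbb R^n$, and $F,G$ are $C^2$ near an equilibrium $(x^*,y^*,v^*)$ of the unperturbed system. Bars denote deviations from this equilibrium. There we set $M=F_x$, $p=F_y$, $c^{\mathrm T}=G_x$ and $d=-G_y$, and we assume throughout that $M$ is Hurwitz. The linearization reads $D(s)\bar y=N(s)\bar v-\delta$, with

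$$
N(s)=c^{\mathrm T}(sI-M)^{-1}b-\alpha,\qquad D(s)=s+d-c^{\mathrm T}(sI-M)^{-1}p .
$$

The glycolysis model is

$$
\begin{aligned}
\dot x_i&=R_{i-1}-R_i,\qquad i=1,\dots,n,\\
\dot y&=(\alpha+1)R_n-\alpha v-1-k_y(y-1)-\delta,
\end{aligned}\tag{3}
$$

where $R_0=v$, $R_i=K_ix_i$ for $1\le i<n$, and $R_n=2K_nx_n/(1+y^{2g})$. Here $K_i>0$ and $g,k_y\ge0$. The equilibrium is $x_i^*=1/K_i$, $y^*=v^*=1$. The model behind (1) has $K_i=K$, $k_y=0$ and $v=y^au$, which is an invertible change of input near the equilibrium. For (3),

$$
N(s)=(\alpha+1)\prod_{i=1}^n\frac{K_i}{s+K_i}-\alpha,\qquad D(s)=s+k_y+\frac{(\alpha+1)gs}{s+K_n}.\tag{4}
$$

We call a network *unbranched* if it satisfies the following condition.

**Assumption 1:** The functions $N$ and $D$ have the form

$$
N(s)=\alpha\Big(e^{L}\prod_i\frac{\mu_i}{s+\mu_i}-1\Big),\qquad D(s)=s+d-\sum_i\frac{w_i}{s+\eta_i},
$$

with $L,\mu_i,\eta_i>0$, $w_i\ge0$ and $D(0)\ge0$.

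The yield $e^L$ is the steady-state ratio of product recovered to product invested. Model (3) satisfies Assumption 1 with $L=\ln(1+1/\alpha)$.

The cyclic networks of [10, Sec. IV] have $N=\prod_{i\le n} g_i'/(s+f_i')-\alpha$ and $D=s+f_{n+1}'$. They satisfy Assumption 1 whenever $f_1',\dots,f_n'>0$, $f_{n+1}'\ge0$ and $N(0)>0$. The rates $f_i'$ need not be equal.

### B. Performance Measure

A level $\gamma>0$ is *achievable* if there are a locally Lipschitz state feedback, equal to $v^*$ at the equilibrium, and a neighborhood $\Omega$ of the equilibrium with two properties:

1. The equilibrium is asymptotically stable when $\delta=0$.
2. Every solution that starts at the equilibrium and stays in $\Omega$ on $[0,T]$ satisfies

$$
\int_0^T\bar y^2\,dt\le\gamma^2\int_0^T\delta^2\,dt.\tag{5}
$$

As in [10], $\gamma^*$ is the infimum of the locally achievable levels. Our lower bounds remain valid if $\Omega$ is prescribed in advance.

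### C. Fundamental Limits from the Zero Dynamics

Let $\zeta_1,\dots,\zeta_m$ be the distinct zeros of $N$ with positive real part. Let $\mathcal E\subset\mathcal L_2(0,\infty)$ be the complex span of the functions $e^{-\zeta_jt}$, and let $\mathcal S=-d/dt$ on $\mathcal E$. Thus $D(\mathcal S)$ multiplies $e^{-\zeta_jt}$ by $D(\zeta_j)$. Define

$$
\gamma_0=\|D(\mathcal S)^{-1}\|.
$$

**Lemma 1:** Suppose that $m\ge1$ and that $N$ and $D$ have no common zero in $\operatorname{Re}s\ge0$. Then $\gamma^*\ge\gamma_0$. If the zeros of $N$ in $\operatorname{Re}s\ge0$ are simple, then

$$
\gamma^*\le\max\big(\{\gamma_0\}\cup\{|D(\zeta)|^{-1}:N(\zeta)=0,\ \operatorname{Re}\zeta=0\}\big).\tag{6}
$$

Every level above the right side is achieved by a feedback $v$ that is affine in the state.

*Proof:* The variable $z=\bar x+b\bar y/\alpha$ obeys

$$
\dot z=Az+B\bar y+C\delta+f(z,\bar y),\qquad f=O(|z|^2+\bar y^2),
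$$

where $A=M+bc^{\mathrm T}/\alpha$, $B=p-(A+dI)b/\alpha$ and $C=-b/\alpha$. We have $\det(sI-A)=-\det(sI-M)N(s)/\alpha$. Hence the eigenvalues of $A$ in $\operatorname{Re}s\ge0$ are the zeros of $N$ there. For such a zero $\zeta$, the row $\ell_\zeta=c^{\mathrm T}(\zeta I-M)^{-1}$ satisfies

$$
\ell_\zeta A=\zeta\ell_\zeta,\qquad \ell_\zeta B=-D(\zeta),\qquad \ell_\zeta C=-1.\tag{7}
$$

*Lower bound.* Let $\gamma$ be achievable. Take a real $h=\sum a_je^{-\zeta_jt}\in\mathcal E$ and apply $\delta=\eta h$. We use the total stability theorem [12, §56]: at an asymptotically stable equilibrium of a locally Lipschitz system, perturbations that are uniformly small enough keep the state in any given neighborhood. Thus, for each $r>0$ and all small $\eta>0$, the solution stays in $\Omega$ and $|z|,|\bar y|\le r$. By (5), $\|\bar y\|\le\gamma\eta\|h\|$.

Since $z$ is bounded and $z(0)=0$, (7) gives

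$$
\int_0^\infty e^{-\zeta_jt}\big(D(\zeta_j)\bar y+\delta-\ell_{\zeta_j}f\big)\,dt=0 .
$$

Fix $0<\epsilon<\min_j\operatorname{Re}\zeta_j$ and write $\|z\|_\epsilon=\|e^{-\epsilon t}z\|$. Summing with weights $a_j$ yields

$$
\eta\|h\|^2\le\|D(\mathcal S)h\|\,\gamma\eta\|h\|+O(\|f\|_\epsilon).
$$

The matrix $A-\epsilon I$ has no imaginary eigenvalue. Plancherel's theorem therefore gives $\|z\|_\epsilon=O(\eta+\|f\|_\epsilon)$. Also $\|f\|_\epsilon=O(r)(\|z\|_\epsilon+\eta)$, so $\|f\|_\epsilon=O(r\eta)$ for small $r$. Dividing by $\eta$ and letting $r\to0$ gives $\|h\|\le\gamma\|D(\mathcal S)h\|$. This extends to complex $h$ because $D(\mathcal S)$ commutes with conjugation.

*Upper bound.* Let $\gamma$ exceed the right side of (6). We first find $X\succ0$ with

$$
\mathcal R(X):=AX+XA^*-BB^*+\gamma^{-2}CC^*\prec0 .
$$

Choose coordinates in which $A=\operatorname{diag}(A_u,A_s)$, where $A_s$ is Hurwitz and the first block consists of the modes $\ell_\zeta z$ with $\operatorname{Re}\zeta\ge0$. Put

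$$
(X_u)_{\zeta\zeta'}=\frac{D(\zeta)\overline{D(\zeta')}-\gamma^{-2}}{\zeta+\overline{\zeta'}} .
$$

The denominator vanishes only at the diagonal entries with $\operatorname{Re}\zeta=0$, which we leave free. The submatrix indexed by $\zeta_1,\dots,\zeta_m$ represents the form $\|D(\mathcal S)h\|^2-\gamma^{-2}\|h\|^2$, so it is positive definite. Large free entries then make $X_u\succ0$.

Replace $X_u$ by $X_u-\epsilon I\succ0$ with $\epsilon>0$ small. The first block of $\mathcal R$ is now diagonal. Its entries are $-2\epsilon\operatorname{Re}\zeta$ for $\operatorname{Re}\zeta>0$ and $\gamma^{-2}-|D(\zeta)|^2$ otherwise, all negative. Let $X_s\succ0$ solve $A_sX_s+X_sA_s^*=-I$. By a Schur complement, $X=\operatorname{diag}(X_u,tX_s)$ works for large $t$. Returning to the original coordinates and taking real parts makes $X$ real.

Set $\Pi=X^{-1}$ and $e=\bar y+B^{\mathrm T}\Pi z$. For some $c_1>0$,

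$$
\begin{aligned}
&2z^{\mathrm T}\Pi(Az+B\bar y+C\delta)+\bar y^2-\gamma^2\delta^2\\
&\quad=e^2+z^{\mathrm T}\Pi\mathcal R(X)\Pi z-(\gamma\delta-\gamma^{-1}C^{\mathrm T}\Pi z)^2\le e^2-c_1(|z|^2+\delta^2).
\end{aligned}
$$

With $\bar v=He/\alpha$, the derivative $\dot e$ is the sum of $-He$, a linear form in $(z,e,\delta)$ independent of $H$, and $O(|z|^2+e^2)$. For large $H$, the function $V=z^{\mathrm T}\Pi z+e^2$ thus satisfies

$$
\dot V+\bar y^2-\gamma^2\delta^2\le-\tfrac12c_1(|z|^2+e^2)+O\big((|z|+|e|)^3\big).
$$

Near the equilibrium, this proves exponential stability and (5). ∎

Unbranched networks satisfy all hypotheses of Lemma 1. To see this, put $\varphi(s)=\sum_i\log(1+s/\mu_i)$. The zeros of $N$ in $\operatorname{Re}s\ge0$ are the solutions of

$$
\varphi(\zeta)=L+2\pi\mathrm ij,\qquad j\in\mathbb Z.\tag{8}
$$

On this convex set $\operatorname{Re}\varphi'>0$, so $\varphi$ is injective. Hence the zeros are simple, and each $j$ gives at most one. The value $j=0$ gives the only real one, $\lambda>0$.

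Next, $\operatorname{Im}D(s)$ has the sign of $\operatorname{Im}s$. On the real axis $D'\ge1$ away from the poles, and $D>0$ on $(0,\infty)$. It follows that

$$
\frac1{D(s)}=\sum_l\frac{\varrho_l}{s+k_l},\qquad \varrho_l>0,\quad k_l\ge0.\tag{9}
$$

We define $\Gamma=1/D(\lambda)$, which agrees with the bounds in Theorems 3 and 5 of [10]. It is an eigenvalue of $D(\mathcal S)^{-1}$, whereas $\gamma_0$ is the norm of this operator.

Integration by parts gives $\|(\mathcal S+k)h\|^2=\|h'\|^2+k|h(0)|^2+k^2\|h\|^2$. Therefore

$$
\|(\mathcal S+k)^{-1}\|<1/k\qquad(k>0).\tag{10}
$$

## III. Pathways With Multiple Intermediate Reactions

### A. Exact $\mathcal L_2$-Gain Disturbance Attenuation

In model (3), the numerator of $D$ is nonnegative at $0$ and nonpositive at $-K_n$. Hence, with $K=K_n$,

$$
D(s)=\frac{(s+k_1)(s+k_2)}{s+K},\qquad 0\le k_1\le K\le k_2,\quad K>0.\tag{11}
$$

Cancellation is allowed, so (11) also covers $D(s)=s+k$. For $\omega>0$, define the phases

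$$
\theta(\omega)=2\sum_{j=1}^m\arg(\zeta_j+\mathrm i\omega),\qquad \psi_k(\omega)=\arg(k+\mathrm i\omega),
$$

and the quantities

$$
\nu=\sqrt{K^2+\frac{(K^2-k_1^2)(k_2^2-K^2)}{K^2+\omega^2}},\qquad
\beta=\frac{(k_1-\nu)(k_2-\nu)}{(K+\nu)|D(\mathrm i\omega)|}\prod_{j=1}^m\frac{\zeta_j-\nu}{\zeta_j+\nu}.
$$

The function $\theta$ increases strictly from $0$ to $m\pi$, and $K\le\nu\le k_2$.

**Theorem 1:** Consider an unbranched network with $D$ of the form (11), in particular model (3) with arbitrary rates. The equation

$$
\theta+\psi_{k_1}+\psi_{k_2}+\psi_K-2\arctan\frac{\omega(1+\beta)}{\nu(1-\beta)}=\pi\tag{12}
$$

has a smallest positive root $\omega_*$, and

$$
\gamma^*\ge\gamma_0=\frac1{|D(\mathrm i\omega_*)|}.
$$

Equality holds if $N$ has no zero $\mathrm i\omega$ with $0<\omega<\omega_*$. If $D(s)=s+k$, then $\omega_*$ is the unique positive root of

$$
\theta(\omega)+\psi_k(\omega)=\pi.\tag{13}
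$$

*Proof:* Write $P(s)=(s+k_1)(s+k_2)$, $Q(s)=s+K$ and $\chi(s)=\prod_j(s+\zeta_j)$. The Laplace transform identifies $\mathcal E$ with the functions $r/\chi$, where $r$ is a polynomial of degree less than $m$.

The operator $D(\mathcal S)$ multiplies the value $r(-\zeta_j)$ by $D(\zeta_j)$. Since $\int_0^\infty he^{-\zeta_jt}dt=r(\zeta_j)/\chi(\zeta_j)$, its adjoint multiplies $r(\zeta_j)$ by $D(\zeta_j)$. The map $\mathcal J:r(s)\mapsto r(-s)$ is a unitary involution, and $\mathcal JD(\mathcal S)\mathcal J=D(\mathcal S)^*$. Thus $\mathcal JD(\mathcal S)^*$ is self-adjoint.

Consequently, $\sigma>0$ is a singular value of $D(\mathcal S)$ exactly when $D(\zeta_j)r(\zeta_j)=\varepsilon\sigma r(-\zeta_j)$ for all $j$, for some $r\ne0$ and $\varepsilon=\pm1$. Equivalently,

$$
P(s)r(s)-\varepsilon\sigma Q(s)r(-s)=\chi(-s)q(s)\tag{14}
$$

for a polynomial $q$ of degree at most one.

By (9) and (10), every singular value exceeds $D(0)$. The modulus $|D(\mathrm i\omega)|$ increases strictly from $D(0)$ to infinity, so we may write $\sigma=|D(\mathrm i\omega)|$ with $\omega>0$. Then

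$$
\Delta(s):=P(s)P(-s)-\sigma^2Q(s)Q(-s)=(s^2+\omega^2)(s^2-\nu^2),
$$

where the second factor is identified by setting $s=K$. Put

$$
U(s)=P(-s)\chi(-s)q(s)+\varepsilon\sigma Q(s)\chi(s)q(-s).
$$

Eliminating $r(-s)$ between (14) and its reflection gives $\Delta r=U$. Conversely, the identity

$$
P(s)U(s)-\varepsilon\sigma Q(s)U(-s)=\Delta(s)\chi(-s)q(s)
$$

shows that $U(\mathrm i\omega)=U(\nu)=0$ makes $U$ vanish at all four roots of $\Delta$. It also shows that $r=U/\Delta$, which has degree less than $m$, then solves (14). Hence $\sigma$ is a singular value exactly when $U(\mathrm i\omega)=U(\nu)=0$ for some $q\neq0$ and some sign $\varepsilon$.

Let $\beta_0=P(-\nu)/(\sigma Q(\nu))\le0$. From $\Delta(\nu)=0$ we get

$$
\beta_0^2=\frac{P(-\nu)Q(-\nu)}{P(\nu)Q(\nu)}<1,
$$

so $|\beta|\le|\beta_0|<1$. Up to a scalar factor, the condition $U(\nu)=0$ means that

$$
q(s)=1+t_\varepsilon s,\qquad t_\varepsilon=\frac{1+\varepsilon\beta}{\nu(1-\varepsilon\beta)}>0 .
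$$

The condition $U(\mathrm i\omega)=0$ then becomes $e^{-\mathrm iE_\varepsilon}=-\varepsilon$, where

$$
E_\varepsilon=\theta+\psi_{k_1}+\psi_{k_2}+\psi_K-2\arctan(\omega t_\varepsilon).
$$

It remains to identify the smallest solution. Let $E^0$ be the function $E_{-1}$ formed with $\chi=1$, that is, with $\theta=0$ and $\beta=\beta_0$. In that case $U$ has degree three and cannot vanish at four points. Thus $E^0$ never lies in $2\pi\mathbb Z$. It is continuous and positive for large $\omega$, so it is positive everywhere. Since $|\beta|\le-\beta_0$, we obtain

$$
E_{\pm1}\ge\theta+E^0>\theta>0.\tag{15}
$$

At a singular value, therefore, either $E_{+1}\ge\pi$ or $E_{-1}\ge2\pi$. Since $|E_{+1}-E_{-1}|<\pi$, both cases give $E_{+1}\ge\pi$. Moreover $\limsup_{\omega\to0}E_{+1}\le\pi/2$. By continuity, the smallest singular value corresponds to the first root of $E_{+1}=\pi$, which is (12).

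This proves the formula for $\gamma_0$. The assertions about $\gamma^*$ follow from Lemma 1 and the monotonicity of $|D(\mathrm i\omega)|$. If $D=s+k$, then $\nu=K$ and $\beta=0$, so (12) reduces to (13), whose left side is strictly increasing. ∎

For $D(s)=s$, the result has a geometric form. The optimal gain is $1/\omega_*$, under the same condition on imaginary zeros, where the angles subtended at the unstable zeros by the segment $[-\mathrm i\omega_*,\mathrm i\omega_*]$ add up to $\pi/2$. Keeping only the real zero gives the bound of [10].

### B. Dependence on the Number of Reactions

For $L>0$, let

$$
\Lambda=2\arctan\tanh\frac L2=\int_0^L\operatorname{sech}t\,dt,\qquad \kappa(L)=\frac L\Lambda>1 .
$$

In model (3), $\Lambda=2\arctan\frac1{2\alpha+1}$. We also use, for $0\le w<\pi$, the function

$$
\begin{aligned}
\vartheta(w)&:=2\arctan\frac wL+2\sum_{j\ge1}\arctan\frac{2wL}{L^2+4\pi^2j^2-w^2}\\
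&\;=2\arctan\frac{\tan(w/2)}{\tanh(L/2)}.
\end{aligned}\tag{16}
$$

The second equality follows by taking arguments in Euler's product for $\sinh\frac{L+\mathrm iw}{2}$. In particular, $\vartheta(\Lambda)=\pi/2$ and $\vartheta'(\Lambda)=\coth L$.

**Theorem 2:** Consider model (3) with $K_i=K$ and $k_y=0$. Then $\gamma^*=1/|D(\mathrm i\omega_*)|$ for all parameter values. Equality holds in (1) if and only if $n\le4$ or $\cos^n(2\pi/n)\le\alpha/(\alpha+1)$. For fixed $\alpha,K,g$ and $n\to\infty$,

$$
\gamma^*=\frac{n-\pi^{-1}\sqrt{8Ln}\,\tanh L}{\big(K+g(\alpha+1)\big)\Lambda}+O(1).\tag{17}
$$

In particular, $\gamma^*/\Gamma\to\kappa(L)$.

*Proof:* The zeros of $N$ are $K(\rho e^{2\pi\mathrm ij/n}-1)$. The stated condition on $n$ says precisely that $m=1$, and in that case $\gamma_0=\Gamma$.

Suppose that $m>1$ and $\gamma_0=\Gamma$. An eigenvector whose eigenvalue equals the operator norm is also an eigenvector of the adjoint. Hence $e^{-\lambda t}$ is orthogonal to $e^{-\zeta t}$ for every nonreal unstable zero $\zeta$, because $D(\zeta)\neq D(\lambda)$. This is false, so $\gamma_0>\Gamma$ when $m>1$.

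*Imaginary zeros.* Suppose that $\mathrm i\omega$, $\omega>0$, is a zero. Its index satisfies $1\le j<n/4$. We must show that $|D(\mathrm i\omega)|\ge1/\gamma_0$.

If $j\ge2$, the zero $\zeta$ of index one is unstable and $|\zeta|<\omega$. The pair $\zeta,\bar\zeta$ contributes

$$
2\arg\big(|\zeta|^2-\omega^2+2\mathrm i\omega\operatorname{Re}\zeta\big)\tag{18}
$$

to $\theta(\omega)$, which here exceeds $\pi$. Since $\theta(\omega_*)<\pi$ by (15), we get $\omega>\omega_*$.

If $j=1$, then $m=1$ and $\rho=1/\cos(2\pi/n)<4$. Put $R=\rho K$ and $g_1=(\alpha+1)g$. Using $\omega^2=R^2-K^2$ and $4Rg_1\le(R+g_1)^2$, we find

$$
\frac{|D(\mathrm i\omega)|^2}{D(\lambda)^2}=\frac{R+K}{R-K}\Big(1-\frac{2g_1(R-K)}{(R+g_1)^2}\Big)\ge\frac{(\rho+1)^2}{2\rho(\rho-1)}>1 .
$$

Thus $\gamma^*=\gamma_0$ in all cases.

*Expansion.* The unstable zeros are $KZ_j/n$, where

$$
Z_j=n\big(e^{(L+2\pi\mathrm ij)/n}-1\big),\qquad |j|\le J=\pi^{-1}\sqrt{nL/2}+O(1).
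$$

Uniformly in this range,

$$
\operatorname{Re}Z_j=L-\frac{2\pi^2j^2}{n}+O(n^{-1}),\qquad |Z_j|^2=(L^2+4\pi^2j^2)\big(1+O(n^{-1})\big).
$$

Let $\omega=Kw/n$ with $0\le w\le\pi/2$. By (18), the $j$th pair contributes to $\theta$ the $j$th term of (16) plus $-2w/n+O(n^{-1}j^{-2})$. The real zero contributes $2\arctan(w/L)+O(n^{-1})$. The terms of (16) with $j>J$ sum to $wL/(\pi^2J)+O(n^{-1})$. Hence

$$
\theta(Kw/n)=\vartheta(w)-\frac w\pi\sqrt{\frac{8L}n}+O(n^{-1}).
$$

The root of $\theta=\pi/2$ is therefore

$$
w_*=\Lambda\Big(1+\frac{\tanh L}{\pi}\sqrt{\frac{8L}n}\Big)+O(n^{-1}).
$$

By (13) with $k=0$, we have $\|\mathcal S^{-1}\|=n/(Kw_*)$. With $K'=K+g_1$,

$$
\frac1{D(s)}=\frac{K}{K's}+\frac{g_1}{K'(s+K')}.
$$

Now (10) gives $\gamma_0=n/(K'w_*)+O(1)$, which is (17). Finally, (1) gives $\Gamma=n/(K'L)+O(1)$. ∎

The linear growth predicted in [10] is thus correct, but its coefficient is larger by the factor $\kappa(L)$. Stronger inhibition $g$ lowers both limits in the same proportion at leading order.

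## IV. General Autocatalytic Pathways

We now allow arbitrary rates and any $D$ permitted by Assumption 1. The zeros are no longer explicit, so we first locate them relative to $\lambda$. Related localizations by winding number are known for Markov generators [13].

**Lemma 2:** Under Assumption 1, let $\zeta=\xi+\mathrm i\upsilon$ solve (8) with $\xi\ge0$ and $j\ge1$. Put $b_j=2\pi j\lambda/L$. Then

$$
\xi<\lambda,\qquad \upsilon\ge b_j,\qquad |\zeta|^2-\lambda\xi\ge b_j^2 .
$$

*Proof:* We have $\upsilon>0$ because $\operatorname{Im}\varphi(\zeta)>0$. Also $\varphi(\xi)<\operatorname{Re}\varphi(\zeta)=\varphi(\lambda)$, so $\xi<\lambda$. Using $\log(1+s/\mu)=\int_0^{1/\mu}s(1+as)^{-1}da$, we can write

$$
\lambda+\mathrm ib_j=\frac\lambda L\varphi(\zeta)=\sum_i\int_0^{1/\mu_i}W(a)\,\frac{\lambda\,da}{L(1+a\lambda)},\qquad W(a)=\frac{\zeta(1+a\lambda)}{1+a\zeta}.
$$

The weights are positive and have total mass $\varphi(\lambda)/L=1$. The Möbius map $W$ sends the real line into the circle through $0$, $\lambda$ and $\zeta$, whose equation is

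$$
|s|^2-\lambda\operatorname{Re}s-\varsigma\operatorname{Im}s=0,\qquad \varsigma=\frac{|\zeta|^2-\lambda\xi}{\upsilon}.
$$

By convexity, $\lambda+\mathrm ib_j$ lies in the closed disc bounded by this circle. Hence $b_j\le\varsigma$. Since $0\le\xi<\lambda$, we also have $\varsigma\le\upsilon$. Therefore $\upsilon\ge b_j$ and $|\zeta|^2-\lambda\xi=\varsigma\upsilon\ge b_j^2$. ∎

**Theorem 3:** Every network (2) that satisfies Assumption 1 obeys

$$
\Gamma\le\gamma^*<\kappa(L)\,\Gamma .\tag{19}
$$

For every $L>0$, the constant $\kappa(L)$ cannot be decreased.

*Proof:* The first inequality follows from Lemma 1. Sharpness follows from Theorem 2 with $\alpha=1/(e^L-1)$. We prove the upper bound in three steps.

*Step 1: phase comparison.* Let $\omega=\lambda w/L$ with $0<w<\pi$, so that $\omega<b_1$. For an unstable zero of index $j\ge1$, Lemma 2 gives

$$
\lambda(|\zeta|^2-\omega^2)\ge\lambda^2\xi+\lambda(b_j^2-\omega^2)>\xi(\lambda^2+b_j^2-\omega^2)>0 .
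$$

The contribution (18) of its pair is therefore smaller than the $j$th term of (16). The real zero contributes $2\arctan(w/L)$, and each index occurs at most once. Thus

$$
\theta(\lambda w/L)<\vartheta(w).\tag{20}
$$

Fix $k\ge0$. Let $w\in(0,\pi)$ solve $\vartheta(w)+\psi_k(\lambda w/L)=\pi$, and put $\hat\omega=\lambda w/L$. By (20), the root of (13) exceeds $\hat\omega$. By Lemma 2, so does the modulus of every imaginary zero $\zeta$. The computation of $\gamma_0$ in Theorem 1, applied to $s+k$, now gives

$$
\|(\mathcal S+k)^{-1}\|<\frac1{|k+\mathrm i\hat\omega|},\qquad \frac1{|\zeta+k|}<\frac1{|k+\mathrm i\hat\omega|}.\tag{21}
$$

*Step 2: a scalar inequality.* We claim that

$$
\frac{\lambda+k}{|k+\mathrm i\hat\omega|}\le\kappa:=\kappa(L).\tag{22}
$$

Let $\psi=\psi_k(\hat\omega)$, $u=\tan^2(\psi/2)\in(0,1]$ and $t_0=\tanh(L/2)$. By (16), the equation defining $w$ reads $w=2\arctan(t_0/\sqrt u)$. The left side of (22) equals

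$$
\cos\psi+\frac Lw\sin\psi=\frac{1-u+L/I(u)}{1+u},\qquad I(u)=\int_0^{t_0}\frac{dt}{u+t^2}.
$$

So we must show that $\Phi(u):=1-u+L/I(u)-\kappa(1+u)\le0$ on $(0,1]$.

The Cauchy–Schwarz inequality gives $2(I')^2\le II''$. Hence $1/I$ is concave, and so is $\Phi$. Since $I(1)=\Lambda/2$ and $(1/I)'(1)=1/\Lambda+\tanh L/\Lambda^2$, we have

$$
\Phi(1)=0,\qquad \Phi'(1)=\frac{L\tanh L}{\Lambda^2}-1 .
$$

A second use of Cauchy–Schwarz gives $\Lambda^2\le L\int_0^L\operatorname{sech}^2t\,dt=L\tanh L$. Therefore $\Phi(u)\le\Phi'(1)(u-1)\le0$, which proves (22).

*Step 3: superposition.* Combining (9), (21) and (22) yields

$$
\gamma_0\le\sum_l\varrho_l\|(\mathcal S+k_l)^{-1}\|<\kappa\sum_l\frac{\varrho_l}{\lambda+k_l}=\kappa\Gamma .
$$

The same argument gives $|D(\zeta)|^{-1}<\kappa\Gamma$ at each imaginary zero. Now (6) completes the proof. ∎

Theorem 3 turns the hard limit into a guarantee: some feedback always comes within the factor $\kappa(L)$ of it. The following consequence relates fragility to the amount of material held in the pathway.

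**Corollary 1:** In model (3) with $g=k_y=0$, let $\tau=\sum_ix_i^*$ be the total steady-state pool of intermediates. For all $n$ and all rates,

$$
\alpha\tau\le\gamma^*<\frac{\tau}{2\arctan\frac1{2\alpha+1}},
$$

and both constants are best possible.

*Proof:* We have $1+\lambda\tau\le\prod_i(1+\lambda/K_i)=e^L\le e^{\lambda\tau}$. Hence $\alpha\tau\le\Gamma\le\tau/L$, and (19) applies. By Theorem 2, the lower constant is attained at $n=1$, and the upper one is approached with identical rates as $n\to\infty$. ∎

For a fixed pool, then, dividing the pathway into more reactions costs only a bounded factor. Reducing the pool at a fixed flux requires faster or more abundant enzymes.

## V. Examples

**Example 1:** Take $\alpha=1$, so that $\kappa\approx1.0772$. With identical rates and $k_y=0$, the bound (1) is exact for $n\le28$ and strict for all $n\ge29$. For $n=100$, $K=1$ and $g=0$, there are three unstable zeros. Equation (13) gives $\gamma^*\approx148.7$, while $\Gamma\approx143.8$.

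**Example 2:** Reversible reactions and loss of intermediates lead to a tridiagonal Hurwitz matrix $M$ with $M_{i+1,i}>0$ and $M_{i,i+1}\ge0$. Suppose that $b$ is the first coordinate vector, that $c$ and $p$ are nonnegative multiples of the last one, and that $N(0)>0$ and $D(0)\ge0$.

The leading principal minors of $sI-M$ are unchanged if each pair of off-diagonal entries of $M$ is replaced by its geometric mean. The resulting matrix is symmetric. Cramer's rule and the spectral theorem then give Assumption 1, so Theorem 3 applies.

The lossless product buffer of [4] adds a term $\sigma_ys/(s+\sigma_x)$ to $D$, with $\sigma_x,\sigma_y>0$. This also preserves Assumption 1.

**Example 3:** Theorem 3 fails if branching is allowed. Take (3) with $K_i=1$ and $g=k_y=0$, and insert an entry metabolite with rate $K_0$. Let a fraction $\phi<\alpha/(\alpha+1)$ of its outflow bypass the chain, with the same yield. Then $D(s)=s$ and

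$$
N(s)=\frac{(\alpha+1)K_0}{s+K_0}\Big(\phi+\frac{1-\phi}{(1+s)^n}\Big)-\alpha .
$$

This function has a unique positive zero $\lambda$, and the dominant-mode bound is $1/\lambda$.

As $K_0\to\infty$, $N$ converges locally uniformly in $\operatorname{Re}s>0$ to the function (4) with $\alpha$ replaced by $\alpha'=\alpha-\phi(\alpha+1)$. By Hurwitz's theorem, each of the simple unstable zeros of the limit is approached by a zero of $N$. Restrict $\mathcal S^{-1}$ to the span of the corresponding exponentials. Lemma 1 and Theorem 2 give

$$
\liminf_{n\to\infty}\ \liminf_{K_0\to\infty}\ \lambda\gamma^*\ \ge\ \kappa\big(\ln(1+1/\alpha')\big).
$$

The right side tends to infinity as $\phi\to\alpha/(\alpha+1)$. Thus, at any fixed yield, the dominant mode can underestimate the optimal gain by an arbitrarily large factor.

## VI. Conclusion

We have determined the optimal local disturbance attenuation of the glycolysis model of [10]. The formula extends to nonidentical rates and cyclic networks that have no imaginary zeros. For all unbranched pathways, the dominant-mode bound is accurate within the sharp factor $\kappa(L)$, which long chains of identical reactions approach. For branched pathways it can be arbitrarily inaccurate. The optimal gain on a prescribed large region, where positivity of the fluxes becomes a constraint, is not determined here.
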